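# Fast and slow approachability, by counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Mannor and Perchet (2013) gives a condition, (FAB), for a minimal convex target to be approachable at rate $1/n$, and another, (MAB), under which Nature can impose the rate $1/\sqrt n$. We give a short and complete proof, in every dimension and without minimality. The fast rate comes from one bounded counter per entry of the payoff matrix. The definition of (FAB) has two readings. As printed, it ranges over all normal vectors, and the theorem holds. Restricted to unit normals, as the original discussion suggests, it does not imply the rate $1/n$. We show that the optimal guarantee under that reading is $\log n/n$.

## Introduction

In the approachability problem of Blackwell (1956), a player receives vector payoffs in a repeated game against Nature and tries to bring their average close to a target set. Whenever this is possible, the expected distance after $n$ stages can be made $O(1/\sqrt n)$; see Perchet (2013) for a survey. Mannor and Perchet (2013) asked when the rate $1/n$ is available, and their Theorem 6 gives a sufficient condition for each of the two speeds.

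Their argument for the fast rate starts with polytopes that satisfy Blackwell's condition in pure actions. It subdivides the normal cones, attaches a potential to each cell, and controls the passage between cells, with a further construction above dimension two. The theorem itself is only outlined: one reduces to polytopes by minimality and then extends the construction to mixed actions. We know of no complete proof in the literature.

Our proof follows the pairs of actions that have been played, rather than the position of the average payoff. Its closest ancestor is the strategy of Bárány (1979) for balancing games, which keeps the current position written as a combination of finitely many vectors with bounded coefficients. Czerwiński et al. (2026) compare that strategy with the greedy rule, whose analysis is harder. We also borrow from multi-dimensional energy games the idea of testing the player against memoryless opponents (Chatterjee et al., 2010). For integer payoffs and the target $\{0\}$, the deterministic problem is an instance of the bounding games of Jurdziński et al. (2015). Finally, Bernstein and Shimkin (2015) already replaced projections by points of the target obtained from responses to Nature, at the rate $1/\sqrt n$.

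**Contributions.** We first prove that every closed convex set satisfying Blackwell's condition in pure actions is approachable at rate $1/n$, with an explicit constant. The proof consists of one separation argument and one invariant. We deduce the fast half of the theorem as printed, and prove the slow half by a moment computation. We then turn to (FAB) restricted to unit normals. Under this reading the fast half is false, as a $4\times4$ game shows. The same counters give the best possible replacement.

## 1. Model and definitions

The player and Nature have finite action sets $\mathcal I$ and $\mathcal J$. Payoffs are given by $r:\mathcal I\times\mathcal J\to\mathbb R^d$, with Euclidean norm at most some $R>0$. All payoff functions are extended bilinearly to mixed actions. At stage $n\ge1$, the actions $i_n$ and $j_n$ are drawn independently given the past, from distributions that may depend on all earlier actions. Strategies are denoted by $\sigma$ for the player and $\tau$ for Nature. We write $r_n=r(i_n,j_n)$, and a bar denotes an average over the first $n$ stages.

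The target $\mathcal C\subset\mathbb R^d$ is always nonempty, closed and convex. The distance $d_{\mathcal C}$ to it is therefore convex and $1$-Lipschitz.

### Approachability and its rates

The set $\mathcal C$ is *approachable* if some $\sigma$ makes $d_{\mathcal C}(\bar r_n)$ tend to zero almost surely, uniformly in $\tau$. It is *minimal* if, in addition, no proper closed subset is approachable.

**Definition 1** *An approachable set $\mathcal C$ is* fast approachable *if there are $\sigma$ and $\kappa>0$ such that $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le\kappa/n$ for all $\tau$ and $n$. It is* slow approachable *if there are $\tau$ and $\kappa'>0$ such that $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\ge\kappa'/\sqrt n$ for all $\sigma$ and $n$.*

### Refinements of Blackwell's condition

Call $(c,q)$ a *normal pair* if $c\in\mathcal C$ and $\langle q,c'-c\rangle\le0$ for all $c'\in\mathcal C$. Such a pair defines a zero-sum game with payoff $\langle q,r(i,j)-c\rangle$, in which the player minimizes. Let $\mathrm{Val}(c,q)$ be its value. Let $\mathcal I^*$ and $\mathcal J^*$ be the unions of the supports of the optimal mixed actions of the player and of Nature, and set

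$$\mathrm{Val}^{\rm pure}(c,q)=\min_{i\in\mathcal I}\max_{j\in\mathcal J}\langle q,r(i,j)-c\rangle,\qquad \mathrm{Val}^{\rm pure*}(c,q)=\min_{i\in\mathcal I^*}\max_{j\in\mathcal J^*}\langle q,r(i,j)-c\rangle .$$

Blackwell (1956) proved that $\mathcal C$ is approachable if and only if $\mathrm{Val}(c,q)\le0$ for every normal pair. The following refinements are those of Mannor and Perchet (2013, Definition 4).

**Definition 2** *An approachable set $\mathcal C$ is*

- *(PAB) if $\mathrm{Val}^{\rm pure}(c,q)\le0$ for every normal pair;*
- *(FAB) if, for some $\delta>0$, every normal pair with $\mathrm{Val}^{\rm pure}(c,q)>0$ has $\mathrm{Val}(c,q)<-\delta$;*
- *(MAB) if some normal pair has $\mathrm{Val}(c,q)=0$ and $\mathrm{Val}^{\rm pure}(c,q)\ge\mathrm{Val}^{\rm pure*}(c,q)>0$.*

Here, as in the original, $q$ is not normalized, and we shall see that this makes (FAB) equivalent to (PAB). However, the discussion and Example 3 of Mannor and Perchet indicate that (FAB) was meant to allow mixed actions. We therefore write **(FAB₁)** for the weaker condition in which only normal pairs with $\|q\|=1$ are considered, and we treat both.

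### Main results

Both upper bounds rest on the following deterministic statement.

**Proposition 3** *If $\mathrm{Val}^{\rm pure}(c,q)\le0$ for every normal pair, then the player has a deterministic strategy such that, for every sequence of actions of Nature and every $n$,*

$$d_{\mathcal C}(\bar r_n)\le\frac2n\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}d_{\mathcal C}\big(r(i,j)\big).$$

The next result is Theorem 6 of Mannor and Perchet (2013), with the minimality assumption removed.

**Theorem 4** *Let $\mathcal C$ be closed, convex and approachable.*

*i. If $\mathcal C$ is (FAB), it is fast approachable.*

*ii. If $\mathcal C$ is (MAB), it is slow approachable.*

With unit normals, the first claim loses exactly a logarithm.

**Theorem 5**

*i. If $\mathcal C$ is (FAB₁), there are $\sigma$ and $\kappa$ such that $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le\kappa\log(n+1)/n$ for all $\tau$ and $n$.*

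*ii. There is a game in which $\mathcal C=\{0\}\subset\mathbb R^2$ is minimal and (FAB₁), and in which, for every $n\ge4$, some $\tau$ ensures*

$$\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\ge\frac{\lfloor\log_4n\rfloor}{8n}\quad\text{for all }\sigma .$$

*In particular, this set is not fast approachable.*

## 2. Counters and moments: Proofs of Proposition 3 and Theorem 4

### 2.1. Proof of Proposition 3

The first part shows that any choice of one entry per row of the payoff matrix can be averaged into $\mathcal C$. In the second part, the player stores the payoffs received and exchanges them for points of $\mathcal C$ whenever every row has enough in store.

FIRST PART. We claim that for every map $f:\mathcal I\to\mathcal J$ there is $x^f\in\Delta(\mathcal I)$ such that

$$c^f:=\sum_{i\in\mathcal I}x^f_i\,r(i,f(i))\in\mathcal C. \tag{1}$$

Otherwise, the compact set $P=\mathrm{conv}\{r(i,f(i)):i\in\mathcal I\}$ is disjoint from $\mathcal C$. Take $p\in P$ and $c\in\mathcal C$ at minimal distance, and let $q=p-c\ne0$. Each of $p$ and $c$ is the projection of the other, so $(c,q)$ is a normal pair and $\langle q,r(i,f(i))-c\rangle\ge\|q\|^2$ for all $i$. Thus $\mathrm{Val}^{\rm pure}(c,q)>0$, a contradiction.

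SECOND PART. The player keeps real counters $w(i,j)$, initially zero, and a list of points of $\mathcal C$, initially empty. Stage $n$ has two steps.

1. As long as there is a map $f$ with $w(i,f(i))\ge1$ for all $i$, subtract $x^f_i$ from each $w(i,f(i))$ and append $c^f$ to the list.
2. Some row now has all its counters below $1$. Play such a row $i_n$, observe $j_n$, and add $1$ to $w(i_n,j_n)$.

The counters always lie in $[0,2)$. Step 1 terminates because each exchange lowers their total by $1$. If $c_1,\dots,c_\ell$ is the list after $n$ stages, then

$$\sum_{m=1}^nr_m=\sum_{k=1}^{\ell}c_k+\sum_{i,j}w(i,j)\,r(i,j),\qquad n=\ell+\sum_{i,j}w(i,j).$$

Indeed, step 1 leaves both right-hand sides unchanged by (1), and step 2 adds $r_n$ to the first and $1$ to the second. So $\bar r_n$ is a convex combination of points of $\mathcal C$ and of the payoffs $r(i,j)$, the latter with weights $w(i,j)/n<2/n$. Convexity of $d_{\mathcal C}$ gives the bound. ∎

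### 2.2. Proof of the first claim

Suppose that $\mathcal C$ is (FAB) and that some normal pair has $\mathrm{Val}^{\rm pure}(c,q)>0$. The same is then true of $(c,tq)$ for every $t>0$, so $t\,\mathrm{Val}(c,q)=\mathrm{Val}(c,tq)<-\delta$. This is impossible for small $t$. Hence $\mathcal C$ is (PAB), and Proposition 3 applies. ∎

### 2.3. Proof of the second claim

Take $(c,q)$ as in (MAB), rescaled so that $\|q\|=1$, and put $a(i,j)=\langle q,r(i,j)-c\rangle$. The game $a$ has value $0$. Since $(c,q)$ is a normal pair,

$$n\,d_{\mathcal C}(\bar r_n)\ge\Big(\sum_{m=1}^na(i_m,j_m)\Big)^+. \tag{2}$$

We shall bound this sum from below by a martingale whose variance grows linearly, whatever the player does.

FIRST PART. We claim that every row $i$ has a column $j(i)\in\mathcal J^*$ with $a(i,j(i))>0$. For $i\in\mathcal I^*$, this is the assumption $\mathrm{Val}^{\rm pure*}(c,q)>0$.

For $i\notin\mathcal I^*$, we use the classical complementarity argument (Bohnenblust et al., 1950; Gale and Sherman, 1950). Let $A$ be the matrix of $a$. Farkas' lemma states that if $\langle v,x\rangle\le0$ for all $x\ge0$ with $x^\top A\le0$, then $Az\ge v$ for some $z\ge0$. Every such $x$ is a multiple of an optimal mixed action, so $x_i=0$, and the lemma applies to the basis vector $v=e_i$. The resulting $z$ is nonzero and satisfies $Az\ge0$. It is thus a multiple of an optimal mixed action of Nature, and is supported in $\mathcal J^*$. Since $(Az)_i\ge1$, the claim follows.

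SECOND PART. By averaging optimal mixed actions, choose an optimal $y$ with support $\mathcal J^*$. Nature plays i.i.d. according to $y$. We have $a(i,y)\ge0$ for all $i$. Also $y_{j(i)}<1$, since otherwise $\mathcal J^*$ would be a single column, positive in every row, and the value would be positive.

Define $b(i,j)$ by subtracting $a(i,y)/(1-y_{j(i)})$ from every entry of row $i$ except the one in column $j(i)$. Then, for every $i$,

$$b(i,\cdot)\le a(i,\cdot),\qquad b(i,y)=0,\qquad \sum_jy_j\,b(i,j)^2\ge s^2:=\min_{k\in\mathcal I}y_{j(k)}\,a(k,j(k))^2>0 .$$

Let $B=\max|b|$ and $b_m=b(i_m,j_m)$. For any $\sigma$, the sum $M_n=b_1+\dots+b_n$ is a centered martingale with $s^2n\le\mathbb E[M_n^2]\le B^2n$.

We finish with the standard fourth moment method (see Berger, 1997). Expanding $(M_{m-1}+b_m)^4$ and using $4M_{m-1}b_m^3\le2M_{m-1}^2b_m^2+2b_m^4$ gives

$$\mathbb E[M_m^4]-\mathbb E[M_{m-1}^4]\le\mathbb E\big[8M_{m-1}^2b_m^2+3b_m^4\big]\le B^4(8m-5),$$

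so $\mathbb E[M_n^4]\le4B^4n^2$. By (2), $\mathbb E[M_n]=0$ and Hölder's inequality,

$$n\,\mathbb E[d_{\mathcal C}(\bar r_n)]\ge\mathbb E[M_n^+]=\frac12\mathbb E|M_n|\ge\frac{\mathbb E[M_n^2]^{3/2}}{2\,\mathbb E[M_n^4]^{1/2}}\ge\frac{s^3}{4B^2}\sqrt n$$

for every $n\ge1$. ∎

## 3. Unit normals and an example: Proof of Theorem 5

### 3.1. Proof of the first claim

We treat finitely many mixed actions as new rows and apply Proposition 3. The margin $\delta$ is spent on correcting the sampling error.

FIRST PART. Choose a finite set $\mathcal X\subset\Delta(\mathcal I)$ such that every $x\in\Delta(\mathcal I)$ has some $x'\in\mathcal X$ with $\max_j\|r(x,j)-r(x',j)\|\le\delta/2$. Let $\varepsilon=\delta/(2\sqrt d)$. Consider the auxiliary game whose rows are the disjoint union of $\mathcal I$ and $\mathcal X$, whose columns are the pairs $(j,u)\in\mathcal J\times\{-1,1\}^d$, and whose payoffs are

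$$\rho\big(i,(j,u)\big)=r(i,j)\quad(i\in\mathcal I),\qquad \rho\big(x,(j,u)\big)=r(x,j)+\varepsilon u\quad(x\in\mathcal X).$$

This game satisfies the hypothesis of Proposition 3. By homogeneity it suffices to check normal pairs with $\|q\|=1$. If $\mathrm{Val}^{\rm pure}(c,q)\le0$ in the original game, a row of $\mathcal I$ works. Otherwise, take $x'\in\mathcal X$ approximating an optimal mixed action. Every column then gives

$$\big\langle q,\rho(x',(j,u))-c\big\rangle<-\delta+\delta/2+\varepsilon\sqrt d=0 .$$

The player simulates the strategy of Proposition 3 in the auxiliary game. When it prescribes a row $k_n$, the player uses $k_n$ as a pure or mixed action in the real game. The column reported to the simulation is $(j_n,u_n)$, where

$$u_n=\operatorname{sign}(D_{n-1}),\qquad \rho_n=\rho\big(k_n,(j_n,u_n)\big),\qquad D_n=\sum_{m=1}^n(r_m-\rho_m).$$

Signs are taken coordinatewise, with $\operatorname{sign}(0)=1$. If $\kappa_0/n$ denotes the bound of Proposition 3 for $\rho$, then on every play

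$$d_{\mathcal C}(\bar r_n)\le d_{\mathcal C}(\bar\rho_n)+\frac{\|D_n\|}n\le\frac{\kappa_0+\|D_n\|}{n}. \tag{3}$$

SECOND PART. We bound $D_n$ by an exponential drift argument, in the manner of Hajek (1982). Let $Z_n$ be one of its coordinates. If $k_n\in\mathcal I$, then $Z_n=Z_{n-1}$. If $k_n\in\mathcal X$, then

$$Z_n=Z_{n-1}-\varepsilon\operatorname{sign}(Z_{n-1})+\xi_n,$$

where $\xi_n$ is the corresponding coordinate of $r(i_n,j_n)-r(k_n,j_n)$. Given the past and $j_n$, the variable $\xi_n$ is centered and lies in an interval of length $2R$. The lemma of Hoeffding (1963) states that such a variable satisfies $\mathbb E[e^{t\xi_n}]\le e^{t^2R^2/2}$ for all real $t$. With $\lambda=2\varepsilon/R^2$, this gives

$$\mathbb E[\cosh(\lambda Z_n)\mid\text{past}]\le e^{\lambda\varepsilon}\cosh\big(\lambda|Z_{n-1}|-\lambda\varepsilon\big)\le\cosh(\lambda Z_{n-1})+\tfrac12e^{2\lambda\varepsilon}.$$

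The outer inequality also holds when $k_n\in\mathcal I$. Summing over stages yields $\mathbb E[e^{\lambda|Z_n|}]\le2+ne^{2\lambda\varepsilon}$. Jensen's inequality, applied to each coordinate, gives

$$\mathbb E\|D_n\|\le\frac d\lambda\log\big(2+ne^{2\lambda\varepsilon}\big),$$

and (3) concludes the proof. ∎

### 3.2. Proof of the second claim

Let $\mathcal C=\{0\}$ in the following game, where the player chooses the row.

| | $H$ | $T$ | $F_1$ | $F_2$ |
|---|---|---|---|---|
| **1** | $(1,-2)$ | $(1,-2)$ | $(0,0)$ | $(0,0)$ |
| **2** | $(-2,1)$ | $(-2,1)$ | $(0,0)$ | $(0,0)$ |
| **3** | $(-1,0)$ | $(3,0)$ | $(0,1)$ | $(1,0)$ |
| **4** | $(3,0)$ | $(-1,0)$ | $(0,1)$ | $(1,0)$ |

Column $F_k$ freezes the $k$-th coordinate of the cumulative payoff. Nature will toss a coin between $H$ and $T$ until the player has a run of bad luck, and then freeze the result. The logarithm is the familiar length of the longest run in $n$ tosses (Erdős and Rényi, 1970).

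FIRST PART. We check (FAB₁). Let $\|q\|=1$ and $\mathrm{Val}^{\rm pure}(0,q)>0$. Rows 1 and 2 give $q_1>2q_2$ and $q_2>2q_1$. Hence both coordinates are negative, and each is less than twice the other in absolute value. Since $\|q\|=1$, both are below $-1/\sqrt5$.

The uniform mixture of rows 3 and 4 pays $(1,0)$ or $(0,1)$ against each column, so

$$\mathrm{Val}(0,q)\le\max(q_1,q_2)<-1/\sqrt5 .$$

For every other unit vector, $\mathrm{Val}(0,q)\le\mathrm{Val}^{\rm pure}(0,q)\le0$. Thus $\mathcal C$ is approachable by Blackwell's theorem, and it is (FAB₁). Being a single point, it is minimal.

SECOND PART. Fix an integer $m\ge1$. Say that the cumulative payoff $S_t=t\bar r_t$, with $S_0=0$, is *far* if one of its coordinates has absolute value at least $m/4$. Nature's strategy $\tau_m$ freezes such a coordinate if there is one, and otherwise plays $H$ or $T$ with equal probabilities. Once far, the cumulative payoff stays far.

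Call a stage *bad* if it starts from a far position, or if the two coordinates of its payoff add up to $-1$. Every row has such a payoff in column $H$ or $T$. So, whatever the player does, each stage is bad with conditional probability at least $1/2$.

After $m$ consecutive bad stages the position is far. If it were not, it would not have been far at any time during these stages. The sum of its coordinates would then have dropped by $m$ while remaining in $(-m/2,m/2)$, which is impossible.

Consequently, from any history, the position is far after $m$ more stages with probability at least $2^{-m}$. For $n\ge m2^m$, the probability that $S_n$ is not far is therefore at most $(1-2^{-m})^{2^m}<1/2$, and

$$\mathbb E_{\sigma,\tau_m}[d_{\mathcal C}(\bar r_n)]=\frac{\mathbb E\|S_n\|}{n}\ge\frac m{8n}.$$

The choice $m=\lfloor\log_4n\rfloor$ satisfies $m2^m\le4^m\le n$. ∎

Nature does not need to know the horizon to defeat the rate $1/n$. The argument works from any history, so she may follow $\tau_m$ during stages $4^m+1,\dots,4^{m+1}$, for each $m\ge1$. This single strategy gives $n\,\mathbb E[d_{\mathcal C}(\bar r_n)]\ge m/8$ at $n=4^{m+1}$, against every $\sigma$.

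The example also locates the gap in the second step of the outline of Mannor and Perchet (2013, Section 3). That step relies on the fact that an average of i.i.d. draws is unlikely to leave a $\delta$-neighborhood of its mean at a given time. But some window of logarithmic length is likely to deviate, and Nature can make that deviation permanent.

## 4. Conclusion

Bounded counters give the rate $1/n$ for every closed convex set that satisfies Blackwell's condition in pure actions, with no reduction to polytopes and no decomposition of the space. Together with a moment bound, they prove the theorem of Mannor and Perchet as printed. When (FAB) is restricted to unit normals, the optimal general guarantee is $\log n/n$, so a finite game can have a minimal convex target that is neither fast nor slow approachable. We leave open the question of which (FAB₁) sets do achieve the rate $1/n$.
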